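# Change point detection in Gaussian processes with unknown covariance: a finite-sample oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing for a shift in the mean of a regularly sampled Gaussian process about which nothing is known except that its increments are stationary. With a known covariance, the generalized likelihood ratio test (GLRT) can detect far smaller shifts than CUSUM. We construct a single randomized test that recovers this gain for all covariances at once. Its false alarm probability is controlled in finite samples. Up to a constant factor, it detects every shift that the known-covariance GLRT detects from a constant fraction of the sample, and neither constant depends on the covariance. The covariance may be singular and may vary with the sample size, and no burn-in period is used. In particular, one test attains the known-covariance minimax rate for Matérn processes of every smoothness on a fixed domain, with or without measurement error, and for short memory, long memory and $1/f$ noise on an increasing domain. We also show that neither the loss of a fraction of the sample nor the Gaussian assumption can be removed.

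## 1 Introduction

Deciding whether the mean of a series has jumped is a basic task in signal processing, environmental monitoring and econometrics. Serial dependence affects it in two ways. It can imitate a change and cause false alarms. It also makes the noise predictable, so that a test which uses it can see very small changes. Both effects are governed by the covariance, which is rarely known.

Suppose that we observe
$$X_k=\mu+b\,\mathbb 1(k\ge t)+G_k,\qquad k=0,\dots,n, \tag{1.1}$$
where $\mu,b,t$ are unknown and $G$ is a centered Gaussian sequence with stationary increments $\xi_k=G_k-G_{k-1}$. The law of $G$ may depend on $n$. The model thus covers the *increasing domain* setting, in which $G$ is a fixed time series, and the *fixed domain* setting, in which a continuous-time process is sampled at the points $k/n$.

The benchmark for known covariance is
$$\sigma_k^2=\min\Big\{\operatorname{var}\Big(\sum_{|j|\le k}a_j\xi_j\Big):\ a_0=1\Big\}. \tag{1.2}$$
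This is the variance of the generalized least squares estimate of $b$ when $t$ is known and $k$ increments are available on each side of it. With that much data around the change, the GLRT with its Bonferroni threshold detects shifts of order $\sigma_k\sqrt{\log n}$. We ask how much of this performance survives when the covariance is completely unknown.

**Previous works.** Keshavarz, Scott and Nguyen [10] analyzed the GLRT with known covariance. On a fixed domain they obtained the rate $n^{-\nu}\sqrt{\log n}$ for smoothness $\nu$, and a super-exponential rate for the Gaussian covariance. On an increasing domain they obtained $\sqrt{n^{-1}\log n}$. Their plug-in test requires a Matérn or powered exponential model of known smoothness, fitted on a change-free initial segment. Enikeeva et al. [6] found the exact boundary for detecting a bump in weakly dependent noise of known covariance, and left the effect of an unknown covariance open.

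Methods that avoid a parametric model usually come with asymptotic guarantees. Examples are self-normalized CUSUM tests [14] and Kay's detector for an unknown spectral density [9]. Pötscher and Preinerstorfer [12, 13] study finite-sample size control of autocorrelation robust tests over large covariance classes. They give conditions under which it is possible, and show that many standard tests have size one. To our knowledge, no published test has a power guarantee relative to the known-covariance GLRT that is uniform over all stationary covariances.

Our construction builds on several known ideas. Gaussian data carry no information about the phase of a filter, and reflecting a moving average root across the unit circle preserves the spectrum [3]. Phase invariance underlies surrogate data tests [15], whose exactness requires a circular process [5], and the all-pass privacy mechanism of [11]. We calibrate by a Monte Carlo rank test [1]. We whiten with an inverse sample covariance, as in Capon's method [4], in its forward–backward form [16].

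**Overview of main results.**

1. We give a test that is valid under every law in (1.1) and detects every shift with $|b|\ge C\sigma_{\lfloor cn\rfloor}\sqrt{\log n}$. The constants $c,C$ and the minimal sample size do not depend on the covariance. No mixing, ergodicity or bound on the condition number is assumed.
2. A second guarantee for the same test has no logarithm. Together they give the known-covariance minimax rates in the standard models of both settings. We also obtain simultaneous significance intervals for multiple changes.
3. No valid test can match, within any finite factor, an oracle that uses the whole sample. A log-determinant bound identifies a further cost of unknown covariance at very small false alarm levels.

The main obstacle is that the test must learn a filter with order $n$ coefficients from one path, which also contains the change. At this size the sample covariance need not approximate the true one. We use a deterministic matrix inequality (Lemma B.2) in place of consistent estimation.

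**Structure of the paper.** Section 2 defines the test. Section 3 gives its detection rates and Section 4 gives lower bounds. Section 5 discusses what remains open. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The order $\preceq$ is the positive semidefinite order, and $e_k$ is the $k$th unit vector. A finite sequence $f$ is identified with $f(z)=\sum_if_iz^i$, where $z=e^{\mathrm i\omega}$. Its shift by $v$ is $f^v$, so $f^v_i=f_{i-v}$. Integrals over the circle use $d\omega/2\pi$. Constants implied by $\lesssim$ and $\asymp$ are universal, except in the treatment of the specific models of Section 3.2.

## 2 Problem formulation and detection algorithms

### 2.1 Gaussian process model

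The increments of the data are
$$Y_k=X_k-X_{k-1}=b\,\mathbb 1(k=t)+\xi_k,\qquad k=1,\dots,n.$$
Let $\Gamma_m$ be the covariance matrix of $(\xi_1,\dots,\xi_m)$. Fix $\alpha\in(0,1/2)$ and let $\mathcal C_{n,\alpha}$ be the set of integers in $[\alpha n,(1-\alpha)n]$. For a given law of $\xi$ and $b_0>0$, the risk of a possibly randomized test $T$ is
$$\varphi_n(T;b_0)=\mathbb P_0(T=1)+\sup_{t\in\mathcal C_{n,\alpha},\,|b|\ge b_0}\mathbb P_{b,t}(T=0).$$

**Definition 2.1.** A test has *universal level* $\delta$ if $\mathbb P_0(T=1)\le\delta$ for every centered stationary Gaussian sequence $\xi$.

### 2.2 Randomization by root flipping

Let $L=2\lfloor\alpha n/10\rfloor$, assumed positive, and put $N=n-L$ and $r=100^{-1/L}$. For $j=1,\dots,L/2$ let $\vartheta_j=(2j-1)\pi/L$ and
$$p_j^{+}(z)=1-2r\cos\vartheta_j\,z+r^2z^2,\qquad p_j^{-}(z)=r^2-2r\cos\vartheta_j\,z+z^2 .$$
A *key* is a vector $s\in\{+,-\}^{L/2}$. It defines a filter and a centered version of it,
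$$h_s=\prod_jp_j^{s_j},\qquad g_s=h_s-h_{\rm av},$$
where $h_{\rm av}$ is the average of $h_s$ over all keys. On the unit circle $|p_j^+|=|p_j^-|$, and $\prod_jp_j^+=1+z^L/100$. Hence
$$|h_s(z)|=|1+z^L/100|\quad\text{for every key } s. \tag{2.1}$$

Independently of each other and of the data, draw a uniform key $s$ and a uniform offset $o\in\{0,\dots,L-1\}$. Form
$$U_k=\sum_{i=0}^L(h_s)_i\,Y_{k+o-i},\qquad L<k\le N. \tag{2.2}$$
Given a score $S(U,s)$ and a level $\delta\in(0,1)$, draw $\lfloor1/\delta\rfloor$ further independent uniform keys, called *decoys*. The *key test* rejects if $S(U,s)>S(U,s')$ for every decoy $s'$.

**Proposition 2.1.** Under $\mathbb P_{b,t}$,
$$U=V+b\,h_s^{\tau},\qquad\tau=t-o,$$
where $V$ is a centered Gaussian vector independent of $(s,\tau)$. For every measurable score, the key test has universal level $\delta$.

Thus the noise retains no trace of the key, while a jump leaves a copy of $h_s$ in $U$. If $t\in\mathcal C_{n,\alpha}$, then $\tau$ is uniform on $L$ consecutive points of $\mathcal I=\{4L,\dots,N-4L\}$.

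### 2.3 Scan and energy scores

Fix a window $1\le m\le L$. For a sequence $u$, let $H(u)$ be the matrix with entries $u_{i+p}$, with rows $L<i\le N-m+1$ and columns $0\le p<m$. Let $J$ be the $m\times m$ reversal matrix, and put
$$\mathcal H(u)=\begin{pmatrix}H(u)\\H(u)J\end{pmatrix},\qquad Q(u,w)=\mathcal H(u)^\top\mathcal H(w),\qquad Q(u)=Q(u,u).$$
For $\lambda\in2^{\mathbb Z}$ and $q=1,2$, define
$$P_\lambda=(Q(U)+\lambda I)^{-1},\qquad\widehat D_q(\lambda)=\operatorname{tr}\big[(\lambda P_\lambda)^q\big].$$

The *scan score* correlates the whitened data with each shift of $g_s$:
$$Z_{\lambda,v}=\sqrt\lambda\,\operatorname{tr}\big[P_\lambda Q(U,g_s^v)\big],\qquad S_1(U,s)=\sup_{\lambda,\ v\in\mathcal I}\frac{|Z_{\lambda,v}|}{\log(n/\delta)+\widehat D_1(\lambda)} .$$

The *energy score* pools neighboring shifts. Let $j$ range over the integers for which the block $\{jm+1,\dots,(j+1)m\}$ meets $\mathcal I$. Let $\Phi_{s,j}$ be the matrix with columns $g_s^v$, $(j-1)m<v\le(j+1)m$, and with rows indexed like those of $H$. Put
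$$E_{\lambda,j}(U,s)=\lambda\big\|\Phi_{s,j}^\top H(U)P_\lambda\big\|_F^2,\qquad S_2(U,s)=\sup_{\lambda,j}\frac{E_{\lambda,j}(U,s)-\mathbb E_{s'}E_{\lambda,j}(U,s')}{1+\widehat D_2(\lambda)},$$
where $\mathbb E_{s'}$ averages over a uniform key with $U$ held fixed.

**Definition 2.2.** The *scan test* and the *energy test* are the key tests with scores $S_1$ and $S_2$. The test $T^\star$ runs each at level $\delta/4$ and rejects if either rejects.

## 3 Detection rate: unknown covariance

### 3.1 The oracle inequality

**Theorem 3.1.** Let $\alpha\in(0,1/2)$ and $\delta\in(0,1)$. There are $c,C,n_0>0$, depending only on $\alpha$ and $\delta$, with the following property. For $n\ge n_0$, the test $T^\star$ with window $m=\lfloor cn\rfloor$ has universal level $\delta/2$. For every centered stationary Gaussian sequence $\xi$, it satisfies
$$\varphi_n(T^\star;b_0)\le\delta$$
whenever $b_0>0$ and
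$$b_0^2\ \ge\ \min\Big\{C\,\sigma_{\lfloor m/4\rfloor}^2\log n,\ \ \frac{n}{\|\Gamma_m^{-1}\|_F}\Big\}. \tag{3.1}$$
The second term is read as zero if $\Gamma_m$ is singular.

See Appendix A.2 for the proof. We make three comments.

(a) The first term in (3.1) is the squared detection threshold of the known-covariance GLRT on a constant fraction of the sample.

(b) The second term is at most $n\lambda_{\min}(\Gamma_m)$. It removes the logarithm when the information about the change is concentrated in a few frequencies.

(c) The total variation distance between $\mathbb P_0$ and $\mathbb P_{b,t}$ is at most $|b|/\sigma_n$. So every test based on $Y$ has risk at least $1-b_0/\sigma_n$, even if it knows the covariance and $t$. For every covariance, the best attainable threshold therefore lies between constant multiples of $\sigma_n$ and $\sigma_{\lfloor m/4\rfloor}\sqrt{\log n}$, whether or not the covariance is known.

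Theorem 3.1 follows from separate guarantees for the two scores. Let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $\Gamma_m$, and for $b\ne0$ put
$$D_q(b)=\sum_{i=1}^m\Big(\frac{b^2}{b^2+n\gamma_i}\Big)^q .$$
In the next two results $c_0>0$ is a universal constant, $\delta,\eta\in(0,1)$, and $t\in\mathcal C_{n,\alpha}$.

**Theorem 3.2.** If $1\le m\le c_0\eta^2L$ and $D_1(b)\ge63\,\eta^{-1}\log(n/\delta)$, then the scan test of level $\delta$ rejects with $\mathbb P_{b,t}$-probability at least $1-\eta$.

**Theorem 3.3.** If $1\le m\le c_0\alpha\delta\eta^6L$ and $D_2(b)\ge1/4$, then the energy test of level $\delta$ rejects with $\mathbb P_{b,t}$-probability at least $1-\eta$.

### 3.2 Rates in the fixed and increasing domain settings

In models (a)–(c) below, a stationary process with covariance $K$ and spectral density $\hat K$ is sampled at the points $k/n$.

| | Model | Rate $\rho_n$ |
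|---|---|---|
| (a) | $\hat K(\omega)\asymp(1+\omega^2)^{-\nu-1/2}$ for some $\nu>0$ | $n^{-\nu}\sqrt{\log n}$ |
| (b) | Model (a) plus independent Gaussian white noise of fixed positive variance | $n^{-\nu/(2\nu+1)}\sqrt{\log n}$ |
| (c) | $K(x)=K(0)\exp(-x^2/2\rho^2)$ | $\exp(-c'n\log n)$ |
| (d) | $\xi$ has spectral density $f(\omega)\asymp\lvert\omega\rvert^{2-2d}$ on $[-\pi,\pi]$, with $0\le d\le1/2$ | $n^{d-1/2}$ |

Here $c'>0$ depends only on $\alpha$ and $\delta$. Model (d) covers short memory ($d=0$), long memory ($0<d<1/2$) and $1/f$ noise ($d=1/2$).

**Corollary 3.1.** In each model there is a constant $C'$ such that $\varphi_n(T^\star;C'\rho_n)\le\delta$ for all large $n$.

The test is told neither the model nor any of its parameters. For $d=0$, its rate is smaller by a factor $\sqrt{\log n}$ than the known-covariance guarantee in [10].

### 3.3 Several change points

Now let the mean be any step function. We follow the idea of significance intervals [7]. On every subinterval of $\{1,\dots,n\}$, run the scan test with $\alpha=1/3$, level $\delta/n^2$ and the largest window allowed by Theorem 3.2. Flag the interval if the test rejects. Intervals too short for the test are not flagged.

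**Corollary 3.2.** With probability at least $1-\delta$, every flagged interval contains a change point. Moreover, there is $C=C(\eta)$ with the following property. Suppose that $t$ is the only change point in $[t-w,t+w]\subset[1,n]$, that its size is $b\neq0$, and that for some $k\ge0$,
$$w\ge C(k+1)\log(n/\delta),\qquad b^2\ge C\sigma_k^2\log(n/\delta).$$
Then $[t-w,t+w]$ is flagged with probability at least $1-\eta$.

## 4 Minimax lower bounds on detection rate

Since $\mu$ is unknown, we consider tests based on the increments. The first result uses the standard second moment method [8]. We include it to show that the rates above cannot be improved by knowing the covariance.

**Proposition 4.1.** In models (a), (b) and (d), for each $\delta\in(0,1)$ there is $c''>0$ such that, for all large $n$, every test has $\varphi_n(T;c''\rho_n)\ge\delta$. This includes tests that depend on the covariance.

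The next result describes the limits of universal tests.

**Theorem 4.1.** Let $T$ have universal level $\delta$.

1. There is a law of $\xi$ with $\sigma_k=0$ for all $k\ge n/2$, under which a test that knows the law has zero risk for every $b_0>0$, and yet $\inf_{b\ne0}\mathbb P_{b,t}(T=1)\le\delta$ for every $t$.
2. If $\Gamma_n$ is invertible and $\mathbb P_{b,t}(T=1)\ge1/2$ for all $t\in\mathcal C_{n,\alpha}$, then
$$\log\det\Big(I+\frac{b^2}{n}\Gamma_n^{-1}\Big)\ge\frac{|\mathcal C_{n,\alpha}|}{n}\log\frac1{4\delta}. \tag{4.1}$$
3. Suppose that $T$ also has level $\delta$ for all centered stationary non-Gaussian $\xi$. Then, for every law of $\xi$ and every $b_0>0$, its power is at most $\delta n/|\mathcal C_{n,\alpha}|$ against some shift of size $\pm b_0$.

By part 1, the window in Theorem 3.1 must be a proper fraction of the sample. By part 3, stationarity alone is not enough.

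**Remark 4.1.** Part 2 shows a cost at very small levels. Let $G$ be standard white noise and $\delta=1/n$. The eigenvalues of $\Gamma_m$ are $4\sin^2\frac{\pi i}{2m+2}\asymp(i/m)^2$. The left side of (4.1) is at most $\sum_i\log(1+nb^2/i^2)\le\pi|b|\sqrt n$, so a shift of order $n^{-1/2}\log n$ is necessary. By Theorem 3.2, this order is also sufficient. With known covariance, the order $n^{-1/2}\sqrt{\log n}$ is enough.

## 5 Discussion

The gain of the GLRT over CUSUM does not require a covariance model or a consistent covariance estimate. Three questions remain.

(a) Our constants are far from optimal, and we have not studied the test numerically. Its level holds for every window $m\le L$, so in practice the choice of window affects only power.

(b) For a general covariance, Theorem 3.1 matches the GLRT, which can itself exceed the minimax threshold by a factor of up to $\sqrt{\log n}$. We do not know whether one test matches the minimax threshold on a fraction of the sample for every covariance.

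(c) The construction uses regular sampling. Irregular designs and change-sets in random fields need further ideas.

# Appendices

## A Proofs

### A.1 Proof for Section 2

*Proof of Proposition 2.1.* Let $V$ be (2.2) with $\xi$ in place of $Y$. The decomposition of $U$ is immediate. Given $(s,o)$, the vector $V$ is centered Gaussian with
$$\operatorname{cov}(V_k,V_l)=\int z^{k-l}|h_s(z)|^2\,dF,$$
where $F$ is the spectral measure of $\xi$. By (2.1), this does not depend on $(s,o)$. Hence $V$ is independent of $(s,o)$.

If $b=0$, the true key and the decoys are therefore i.i.d. given $U$. The true key has the strictly largest score with probability at most $1/(\lfloor1/\delta\rfloor+1)\le\delta$. ∎

### A.2 Proofs for Section 3

**Common setup.** Put $\epsilon=m/L$, which is small when $c_0$ is small. To bound the score of the true key from below, we use only the $\lambda\in2^{\mathbb Z}$ with $b^2\le\lambda<2b^2$. After dividing the data by $\pm\sqrt\lambda$, we may assume that $\lambda=1$ and $1/\sqrt2<b\le1$. Write $h=h_s$, $g=g_s$, and
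$$P=(Q(U)+I)^{-1},\quad P_0=(Q(V)+I)^{-1},\quad W=Q(V,h^\tau),\quad d_q=\operatorname{tr}P_0^q .$$

The matrix $W$ is symmetric by Lemma B.2. By (2.1), the autocorrelation of $h$ vanishes at lags $1,\dots,L-1$. So $b^2Q(h^\tau)=aI$ with $0\le a\le3$, and
$$\Delta:=P^{-1}-P_0^{-1}=2bW+aI. \tag{A.1}$$
Since $\|\mathcal H(U)-\mathcal H(V)\|^2\le3$, we have $P_0/7\preceq P\preceq7P_0$. By symmetry, $W=\mathcal H(h^\tau)^\top\mathcal H(V)$. Also $\|\mathcal H(V)P_0^{1/2}\|\le1$. Hence
$$\|\Delta P_0^{1/2}\|+\|\Delta P^{1/2}\|\lesssim1. \tag{A.2}$$
Together with the identities $P=P_0(I-\Delta P)$ and $P_0=P(I+\Delta P_0)$, these bounds give, for every matrix $A$,
$$\|AP^{1/2}\|_F\asymp\|AP_0^{1/2}\|_F,\qquad\|AP\|_F\asymp\|AP_0\|_F . \tag{A.3}$$

The true covariance enters only through the following bound, for $q=1,2$:
$$\mathbb P\big(d_q\ge(\eta/9)^qD_q(b)\big)\ge1-\eta/3 . \tag{A.4}$$
To prove it, let $M=(I+n\Gamma_m)^{-1}$, so that $\operatorname{tr}M^q\ge D_q(b)$. By (2.1), each of the at most $2n$ rows of $\mathcal H(V)$ has covariance $\preceq1.01^2\,\Gamma_m$. Thus $\mathbb EP_0^{-1}\preceq3M^{-1}$. By Markov's inequality, with probability at least $1-\eta/3$,
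$$\operatorname{tr}(M^{q+1}P_0^{-1})\le(9/\eta)\operatorname{tr}M^q.$$
The Cauchy–Schwarz inequality gives $(\operatorname{tr}M^q)^2\le\operatorname{tr}(M^{q-1}P_0)\operatorname{tr}(M^{q+1}P_0^{-1})$. So on this event $\operatorname{tr}(M^{q-1}P_0)\ge(\eta/9)\operatorname{tr}M^q$. This is (A.4) for $q=1$. For $q=2$, use also $\operatorname{tr}(MP_0)\le\|M\|_F\|P_0\|_F$.

Below, $\mathbb E$ denotes expectation over the keys and $\tau$, conditionally on $V$. By Proposition 2.1, this conditioning does not change their law.

*Proof of Theorem 3.2.* Let $\ell=\log(n/\delta)$. Since $n\ge1/\epsilon$, we have $\ell\ge1$.

*Step 1: the true key.* Put $W_g=Q(V,g^\tau)$. Then
$$Z_{1,\tau}=b\operatorname{tr}\big[PQ(h^\tau,g^\tau)\big]+\operatorname{tr}(P_0W_g)-\operatorname{tr}(P_0\Delta PW_g).$$
By (B.3), $Q(h^\tau,g^\tau)\succeq I$, so the first term is at least $0.7\operatorname{tr}P$.

The second term equals $\langle\mathcal H(V)P_0,\mathcal H(g^\tau)\rangle$. Since $\tau$ is uniform on $L$ points, (B.5) bounds its mean square by a constant times $\epsilon\|\mathcal H(V)P_0\|_F^2\le\epsilon d_1$.

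By (A.1), (A.3) and Cauchy–Schwarz, the third term has absolute value
$$\lesssim\big(\|P_0^{1/2}WP_0^{1/2}\|_F+\sqrt{d_1}\big)\,\|P_0^{1/2}W_gP_0^{1/2}\|_F .$$
By (B.6), this has mean $\lesssim\sqrt\epsilon\,d_1$. Hence
$$Z_{1,\tau}\ge0.7\operatorname{tr}P-R,\qquad R\ge0,\quad\mathbb ER\lesssim\sqrt\epsilon\,(1+d_1).$$

On the event in (A.4), $\operatorname{tr}P\ge d_1/7\ge\ell\ge1$. If $c_0$ is small, Markov's inequality then gives $R\le0.2\operatorname{tr}P$ with conditional probability at least $1-\eta/3$. Therefore $S_1(U,s)\ge1/4$ with probability at least $1-2\eta/3$.

*Step 2: the decoys.* Fix $U$, on its original scale. In the notation of Lemma B.3, put $y_\lambda=(\ell+\widehat D_1(\lambda))^2/w_1(\lambda)$. Since $w_1\le\widehat D_1$, we have $y_\lambda\ge4\ell$. For a decoy and small $\epsilon$, Lemma B.3(a) gives
$$\mathbb P\big(|Z_{\lambda,v}|>(\ell+\widehat D_1(\lambda))/5\big)\le2e^{-2y_\lambda}\le2e^{-4\ell}/y_\lambda .$$
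By Lemma B.3(c), $\sum_\lambda1/y_\lambda\le2$. Sum over $\lambda$, $v$ and the decoys. Some decoy scores above $1/5$ with probability at most $4ne^{-4\ell}/\delta\le4n^{-3}\le\eta/3$. ∎

*Proof of Theorem 3.3.* Let $j$ be the index of the block containing $\tau$. Let $\Phi$ be either $\Phi_{s,j}$ or $\Phi_{s',j}$, where $s'$ is an independent key. Steps 1 and 2 apply to both choices. Put $H_1=H(h^\tau)$ and
$$\Xi=\Phi^\top H(V)P_0,\qquad x=\|\Xi P_0^{1/2}\|_F,\qquad y=\|P_0^{1/2}WP_0\|_F .$$
The operator norms of $\Phi$, $H_1$ and $\Xi$ are $\lesssim1$. For each fixed $j$, (B.2) gives $\mathbb E\,\Phi\Phi^\top\preceq C\epsilon I$ with $C$ universal. From this and (B.6),
$$\mathbb E[x^2\mid j]\lesssim\epsilon\operatorname{tr}\big(P_0^3Q(V)\big)\le\epsilon d_2,\qquad\mathbb Ey^2\lesssim\epsilon d_2 . \tag{A.5}$$

*Step 1: expansion.* Since $P=P_0(I-\Delta P)$,
$$\Phi^\top H(U)P=\Xi+b\,\Phi^\top H_1P-\Xi\Delta P. \tag{A.6}$$
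By (A.1) and (A.3),
$$\|\Phi^\top H_1P\|_F\lesssim\sqrt{d_2},\qquad\|\Xi\Delta P\|_F\lesssim\|\Xi\Delta P_0\|_F\lesssim x+y.$$
In the inner products of $\Xi$ with the last two terms of (A.6), we expand $P$ once more:
$$\begin{aligned}\langle\Xi,\Phi^\top H_1P\rangle&=\langle\Xi,\Phi^\top H_1P_0\rangle-\langle\Xi P^{1/2},\Phi^\top H_1P_0\Delta P^{1/2}\rangle,\\ \langle\Xi,\Xi\Delta P\rangle&=2b\langle\Xi,\Xi WP_0\rangle+ax^2-\langle\Xi P\Delta,\Xi\Delta P_0\rangle .\end{aligned}$$
We have $\|P_0\Delta P^{1/2}\|_F\lesssim y+\sqrt{d_2}$. By (A.2) and (A.3), also $\|\Xi P\Delta\|_F\lesssim x$. Squaring (A.6) therefore gives
$$\|\Phi^\top H(U)P\|_F^2=\|\Xi\|_F^2+b^2\|\Phi^\top H_1P\|_F^2+\Lambda+O\big((x+y)(x+y+\sqrt{d_2})\big), \tag{A.7}$$
where
$$\Lambda=2b\langle\Xi,\Phi^\top H_1P_0\rangle-4b\langle\Xi,\Xi WP_0\rangle .$$
By (A.5), the last term of (A.7) has absolute mean $\lesssim\sqrt\epsilon\,d_2$.

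*Step 2: the random offset makes $\Lambda$ small.* Using $W=\mathcal H(h^\tau)^\top\mathcal H(V)$, write
$$\Lambda=2b\big\langle\Phi\,\Xi P_0,\,H(h^\tau)\big\rangle-4b\big\langle\mathcal H(V)P_0\Xi^\top\Xi,\,\mathcal H(h^\tau)\big\rangle .$$
The first argument of each inner product has Frobenius norm $\lesssim x$, and it stays fixed while $\tau$ moves within one block. By (B.5), the sum of $\Lambda^2$ over a block is $\lesssim mx^2$. The $L$ possible values of $\tau$ meet at most $3L/m$ blocks. By (A.5),
$$\mathbb E\Lambda^2\lesssim\epsilon d_2 .$$

*Step 3: the true key.* Subtract from (A.7) for $s$ the average of (A.7) over $s'$.

- Since $\|\Xi\|_F^2=E_{1,j}(V,s)$, Lemma B.3(b) shows that the difference of the first terms has mean square $\lesssim\epsilon^2d_2$.
- For $s'$, the matrix $\Phi$ is independent of $H_1P$ given $j$. So $\mathbb E_{s'}\|\Phi^\top H_1P\|_F^2\lesssim\epsilon d_2$.
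- For $s$, the columns of $\Phi$ include those of $H(g^\tau)$. By (B.3), all singular values of $H(g^\tau)^\top H_1$ are at least $1/2$. So $b^2\|\Phi^\top H_1P\|_F^2\ge\frac18\operatorname{tr}P^2$.

Altogether,
$$E_{1,j}(U,s)-\mathbb E_{s'}E_{1,j}(U,s')\ge\tfrac18\operatorname{tr}P^2-R,\qquad R\ge0,\quad\mathbb ER\lesssim\sqrt\epsilon\,(1+d_2).$$
By (A.3), $\operatorname{tr}P^2\asymp d_2$. On the event in (A.4), $d_2\ge\eta^2/324$. Markov's inequality now gives, with probability at least $1-2\eta/3$,
$$S_2(U,s)\ge3c_1\eta^2-C_1\sqrt\epsilon/\eta\ge2c_1\eta^2,$$
where $c_1,C_1>0$ are universal and $c_0$ is small.

*Step 4: the decoys.* Fix $U$, on its original scale. There are at most $11/(\alpha\epsilon)$ blocks. Chebyshev's inequality and Lemma B.3(b),(c) give
$$\mathbb P\big(S_2(U,s')>c_1\eta^2\big)\lesssim\frac1{\alpha\epsilon}\sum_\lambda\frac{\epsilon^2w_2(\lambda)}{\eta^4(1+\widehat D_2(\lambda))^2}\lesssim\frac{\epsilon}{\alpha\eta^4}.$$
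The union over at most $1/\delta$ decoys has probability at most $\eta/3$ when $c_0$ is small. ∎

*Proof of Theorem 3.1.* Apply Theorems 3.2 and 3.3 with level $\delta/4$ and $\eta=\delta/2$. Choose $c$ and $n_0$ so that both window conditions hold and $m\ge cn/2$. The false alarm bound is Proposition 2.1.

Let $|b|\ge b_0$ and $x_i=b^2/(n\gamma_i)\in(0,\infty]$. If $\sum_ix_i^2\ge1$, then $D_2(b)\ge\frac14\sum_i\min(1,x_i^2)\ge\frac14$, and Theorem 3.3 applies. This case includes the second condition in (3.1).

Otherwise all $x_i<1$, and the first condition in (3.1) holds. For any $k<m/2$, at least $m-2k$ diagonal entries of $\Gamma_m^{-1}$ are at least $\sigma_k^{-2}$. This is because each diagonal entry is the reciprocal of the variance of one coordinate given the others. With $k=\lfloor m/4\rfloor$,
$$D_1(b)\ge\frac12\sum_ix_i=\frac{b^2}{2n}\operatorname{tr}\Gamma_m^{-1}\ge\frac{mb^2}{4n\sigma_k^2}\ge\frac{cC}{8}\log n .$$
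For large $C$, Theorem 3.2 applies. ∎

*Proof of Corollary 3.1.* For (a) and (b), fix an integer $p\ge\nu$. For an integer $q\ge1$, consider the filter
$$(2-z^q-z^{-q})^p\sum_{|j|<q}(1-|j|/q)z^j .$$
Its central coefficient is $\binom{2p}{p}\ge1$. Applied to $\xi$, it gives a difference of order $2p+1$ and lag $q$ of averages of $q$ consecutive values of $G$. The continuous-time process contributes variance
$$\lesssim\int_{\mathbb R}\min(1,|q\omega/n|)^{4p+2}\hat K(\omega)\,d\omega\lesssim(q/n)^{2\nu}.$$
The white noise contributes variance $\lesssim1/q$. Take $q=1$ in (a) and $q=\lceil n^{2\nu/(2\nu+1)}\rceil$ in (b). The filter has length $o(n)$, so the first term of (3.1) gives both rates.

In (c), the $m$th difference of $G$ is a combination of $m$ increments whose coefficient vector has norm at least one. Its variance is at most $K(0)(2m-1)!!\,(\rho n)^{-2m}$. Hence $n\lambda_{\min}(\Gamma_m)\le nK(0)(2/\rho^2n)^m$, which gives the rate.

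In (d), let $v$ be the unit vector proportional to $(\sin\frac{\pi i}{m+1})_{i=1}^m$. Then $\int|v(z)|^2|1-z|^2\le\pi^2/m^2$. Jensen's inequality with exponent $1-d$ gives $\lambda_{\min}(\Gamma_m)\lesssim m^{2d-2}$. Now use the second term of (3.1). ∎

*Proof of Corollary 3.2.* The first claim is a union bound over the change-free intervals.

For the second, let $n'=2w+1$ and $p=4k+1$. For large $C$, the window $m$ is at least $p$ and at least a fixed multiple of $n'$. A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Hence
$$D_1(b)\ge\lfloor m/p\rfloor\operatorname{tr}(I+n'\Gamma_p/b^2)^{-1}\ge\frac m{4p}\min\Big\{1,\frac{b^2}{n'}\operatorname{tr}\Gamma_p^{-1}\Big\}\ge\min\Big\{\frac m{4p},\frac{mb^2}{8n'\sigma_k^2}\Big\},$$
with $\operatorname{tr}\Gamma_p^{-1}=\infty$ if $\Gamma_p$ is singular. For large $C$ this exceeds $63\eta^{-1}\log(n^3/\delta)$, and Theorem 3.2 applies. ∎

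### A.3 Proofs for Section 4

*Proof of Proposition 4.1.* Let $f$ be the spectral density of $\xi$ and put $w=|1-z^n|^2/f$. For $u,v\in\mathbb R^n$,
$$\langle u,v\rangle=\int u(z)(1-z^n)\overline{v(z)}\le\Big(\int|u|^2w\Big)^{1/2}(v^\top\Gamma_nv)^{1/2}.$$
Taking $v=\Gamma_n^{-1}u$ shows that $\Gamma_n^{-1}$ is dominated by the Toeplitz matrix with symbol $w$. By the Schur product theorem, the same holds for entrywise powers.

Draw $t$ uniformly from $\mathcal C=\mathcal C_{n,\alpha}$ and give $b$ a random sign. By the Hausdorff–Young inequality, the $\chi^2$ divergence of this mixture from the null satisfies
$$\chi^2=\frac1{|\mathcal C|^2}\sum_{t,t'\in\mathcal C}\cosh\big(b^2(\Gamma_n^{-1})_{tt'}\big)-1\le\frac1{|\mathcal C|}\sum_{p=2,4,\dots}\frac{b^{2p}}{p!}\|w\|_{L^{p/(p-1)}}^p . \tag{A.8}$$
Every test has risk at least $1-\sqrt{\chi^2}/2$, so it suffices to make (A.8) small.

We have $\|w\|_{L^{p/(p-1)}}^p\le\|w\|_{L^\infty}\|w\|_{L^1}^{p-1}$. So if $\|w\|_{L^1}\le A$ and $\|w\|_{L^\infty}\lesssim An^{1-\kappa}$, then
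$$\chi^2\lesssim n^{-\kappa}\big(\cosh(b^2A)-1\big).$$
Let $x=|\omega|+1/n$, so that $|1-z^n|/|1-z|\lesssim1/x$. In model (a), $f\ge|1-z|^2n\hat K(n\omega)$. In model (b), also $f\gtrsim|1-z|^2$. This gives the following values.

| Model | $w\lesssim$ | Order of $A$ | $\kappa$ |
|---|---|---|---|
| (a) | $n^{2\nu}x^{2\nu-1}$ | $n^{2\nu}$ | $\min(1,2\nu)$ |
| (b) | $\min(n^{2\nu}x^{2\nu-1},x^{-2})$ | $n^{2\nu/(2\nu+1)}$ | $\min(1,2\nu)/(2\nu+1)$ |
| (d), $d<1/2$ | $x^{2d-2}$ | $n^{1-2d}$ | $0$ |

In each row, $\chi^2$ is as small as desired for $|b|=c''\rho_n$, with $c''$ small and $n$ large.

For $d=1/2$ we have $w\lesssim1/x$, so $\|w\|_{L^{p/(p-1)}}^p\le(C'p)^pn$. Then (A.8) is $O(b^4)$ for small $b$. ∎

*Proof of Theorem 4.1.* *Part 1.* Let $\xi$ be $n$-periodic with $\Gamma_n=I-\mathbf 1\mathbf 1^\top/n$. Any $n$ consecutive values of $\xi$ sum to zero. So $\sigma_k=0$ for $k\ge n/2$, and $\sum_kY_k=b$ exactly.

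The vector $e_t-\mathbf 1/n$ lies in the range of the projection $\Gamma_n$ and has norm at most one. Hence $\xi+be_t$ and $\xi+b\mathbf 1/n$ are within total variation distance $|b|$. If $b\sim N(0,\varsigma^2)$ independently of $\xi$, the latter is a centered stationary Gaussian sequence. The average power of $T$ is therefore at most $\delta+\varsigma$. Let $\varsigma\to0$.

*Part 2.* Let $\lambda=b^2/n$ and $D=\lambda\operatorname{tr}(\Gamma_n+\lambda I)^{-1}$. Let $\Lambda$ be the left side of (4.1). Since $x/(1+x)\le\log(1+x)$, we have $D\le\Lambda$. The law $N(0,\Gamma_n+\lambda I)$ belongs to the null hypothesis, and
$$2\,\mathrm{KL}\big(N(be_t,\Gamma_n)\,\|\,N(0,\Gamma_n+\lambda I)\big)=\Lambda-D+b^2\big[(\Gamma_n+\lambda I)^{-1}\big]_{tt}.$$
The average of the right side over $t\in\mathcal C$ is at most $\Lambda-D+nD/|\mathcal C|\le n\Lambda/|\mathcal C|$. The rejection event has probability at least $1/2$ under the first law and at most $\delta$ under the second. By the data processing inequality, the left side is at least $\log(1/4\delta)$.

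*Part 3.* Add to $\xi$ an independent $n$-periodic train of spikes of height $b_0$, with a uniform phase and a common random sign. The result is centered and stationary. So the power of $T$, averaged over both signs and over $t\in\{1,\dots,n\}$, is at most $\delta$. ∎

## B Auxiliary results

We use two standard inequalities for a function $F$ of a uniform sign vector $s$. Let $s^{(j)}$ be $s$ with coordinate $j$ flipped, and put $\mathcal V=\sum_j(F(s)-F(s^{(j)}))_+^2$. Then $\operatorname{var}F\le\mathbb E\mathcal V$. If $\mathcal V\le v$ everywhere, then $\mathbb P(F-\mathbb EF>x)\le e^{-x^2/2v}$. See Theorems 3.1 and 6.7 of [2].

**Lemma B.1.** There are universal constants $c,C>0$ such that the following hold.

(a) For every key, $\operatorname{Re}(h_s\overline{g_s})\ge0$ on the circle. It is at least $3/4$ outside a set of measure at most $C/L$.

(b) For a uniform key, every real vector $u\ne0$ and every differentiable convex function $F$,
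$$\mathbb P(|\langle u,g_s\rangle|>x)\le2\exp(-cLx^2/\|u\|^2), \tag{B.1}$$
$$\operatorname{var}F(g_s)\le\frac CL\,\mathbb E\|\nabla F(g_s)\|^2,\qquad\text{and in particular}\quad\mathbb E\,g_sg_s^\top\preceq\frac CLI. \tag{B.2}$$

*Proof.* (a) By (2.1), $|h_{\rm av}|\le|h_s|$. Hence $\operatorname{Re}(h_s\overline{g_s})\ge|h_s|(|h_s|-|h_{\rm av}|)\ge0$.

Let $\kappa=(1+r^2)/2r$. Then $(p_j^++p_j^-)/2=2rz(\kappa\cos\omega-\cos\vartheta_j)$. The numbers $\cos\vartheta_j$ are the zeros of the Chebyshev polynomial $T_{L/2}$, so
$$h_{\rm av}=2r^{L/2}z^{L/2}\,T_{L/2}(\kappa\cos\omega).$$
Thus $|h_{\rm av}|\le1/5$ unless $|\sin\omega|<(1-r^2)/(1+r^2)$, which defines a set of measure $\lesssim1/L$. Outside that set, the lower bound is at least $0.99\times0.79>3/4$.

(b) We show that for every key $s$,
$$\sum_j\langle u,h_s-h_{s^{(j)}}\rangle^2\lesssim\|u\|^2/L. \tag{$*$}$$
Then (B.1) follows from the tail inequality above. Convexity gives $F(g_s)-F(g_{s^{(j)}})\le\langle\nabla F(g_s),h_s-h_{s^{(j)}}\rangle$, so (B.2) follows from the variance inequality.

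Let $\psi_j=(1-z^2)/p_j^+$. On the circle, $h_s-h_{s^{(j)}}$ equals $(1-r^2)h_s\psi_j$ if $s_j=+$, and $(1-r^2)h_s\overline{\psi_j}$ otherwise. Since $1-r^2\lesssim1/L$ and $|h_s|\le1.01$, it suffices to prove
$$\sum_j|\langle\phi,\psi_j\rangle_{L^2}|^2\lesssim L\|\phi\|_{L^2}^2\qquad\text{for all }\phi\in L^2 .$$
With $\zeta_j=e^{\mathrm i\vartheta_j}$, partial fractions give
$$\psi_j=-r^{-2}+\frac{A_j}{1-r\zeta_jz}+\frac{\overline{A_j}}{1-r\overline{\zeta_j}z},\qquad A_j=\frac{1-r^{-2}\zeta_j^{-2}}{1-\zeta_j^{-2}} .$$
Here $|A_j|\lesssim1$, because $|1-\zeta_j^{-2}|\ge4/L$ and $r^{-2}-1\lesssim1/L$. The constant term contributes $\lesssim L\|\phi\|_{L^2}^2$.

For the other terms, let $\phi_k$ be the Fourier coefficients of $\phi$. The discrete Parseval identity and Cauchy–Schwarz give
$$\sum_{\zeta^L=-1}\Big|\sum_{k\ge0}\phi_kr^k\zeta^{-k}\Big|^2=L\sum_{k=0}^{L-1}\Big|\sum_{i\ge0}(-1)^ir^{k+iL}\phi_{k+iL}\Big|^2\le\frac{L\|\phi\|_{L^2}^2}{1-r^{2L}} .$$
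Since $r^{2L}=10^{-4}$, this proves $(*)$. ∎

For $x\in\mathbb R^m$ we have $|x(z)|^2\le m\|x\|^2$. So part (a) and Parseval's identity give, for $v\in\mathcal I$ and small $m/L$,
$$x^\top H(g_s^v)^\top H(h_s^v)\,x=\int|x(z)|^2\operatorname{Re}(h_s\overline{g_s})\ge\tfrac12\|x\|^2 . \tag{B.3}$$

The next lemma holds for every data sequence, however ill conditioned. It is the reason for using both time directions in $\mathcal H$.

**Lemma B.2.** Let $u$ be any real sequence, and let $k$ range over the integers in $[2L,N-L]$. Each $Q(u,e_k)$ is symmetric, and
$$\sum_kQ(u,e_k)^2\preceq2m\,Q(u). \tag{B.4}$$
Moreover, let $f$ be $h_s$ or $g_s$, and let $P=(Q(u)+I)^{-1}$. Then $Q(u,f^v)$ is symmetric for $v\in\mathcal I$. For every matrix $A$ and $q=1,2$,
$$\sum_{v\in\mathcal I}\langle A,\mathcal H(f^v)\rangle^2\lesssim m\|A\|_F^2, \tag{B.5}$$
$$\sum_{v\in\mathcal I}\big\|P^{1/2}Q(u,f^v)P^{q/2}\big\|_F^2\lesssim m\operatorname{tr}P^q . \tag{B.6}$$

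*Proof.* The matrix $B_k=H(u)^\top H(e_k)$ has entries $u_{k+p-p'}$, so it is Toeplitz and $JB_kJ=B_k^\top$. Hence $Q(u,e_k)=B_k+B_k^\top$, and
$$Q(u,e_k)^2\preceq2B_kB_k^\top+2B_k^\top B_k=2B_kB_k^\top+2JB_kB_k^\top J .$$
The columns of $B_k$ are the rows $k,k-1,\dots,k-m+1$ of $H(u)$. Each row occurs for at most $m$ values of $k$. So $\sum_kB_kB_k^\top\preceq mH(u)^\top H(u)$, which proves (B.4).

Each $f^v$ is supported in $[2L,N-L]$, which gives the symmetry of $Q(u,f^v)$. The matrix with columns $f^v$ has operator norm at most $\sup_z|f(z)|\le2.02$. Therefore every linear map $\mathcal L$ into a Euclidean space satisfies
$$\sum_v\|\mathcal Lf^v\|^2\lesssim\sum_k\|\mathcal Le_k\|^2 .$$
The functional $w\mapsto\langle A,\mathcal H(w)\rangle$ has norm at most $\sqrt{2m}\|A\|_F$. This gives (B.5).

For symmetric $B$, we have $\operatorname{tr}(PBP^qB)\le\operatorname{tr}(P^{q+1}B^2)$. To see this, diagonalize $P$ and use $xy^q+x^qy\le x^{q+1}+y^{q+1}$. By (B.4),
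$$\sum_k\|P^{1/2}Q(u,e_k)P^{q/2}\|_F^2\le2m\operatorname{tr}\big(P^{q+1}Q(u)\big)\le2m\operatorname{tr}P^q .$$
This gives (B.6). ∎

**Lemma B.3.** Fix $U$ and let $s$ be an independent uniform key. Let $\theta_i$ be the eigenvalues of $\lambda P_\lambda$, and put $w_q(\lambda)=\sum_i\theta_i^q(1-\theta_i)$ and $\epsilon=m/L$. Then:

(a) $\mathbb P(|Z_{\lambda,v}|>x)\le2\exp\big(-cx^2/(\epsilon\,w_1(\lambda))\big)$, with $c>0$ universal.

(b) $\operatorname{var}E_{\lambda,j}(U,s)\lesssim\epsilon^2w_2(\lambda)$.

(c) $\sum_{\lambda\in2^{\mathbb Z}}w_q(\lambda)/(\ell+\widehat D_q(\lambda))^2\le2/\ell$ for $q=1,2$ and every $\ell>0$.

*Proof.* The matrix $\lambda P_\lambda Q(U)P_\lambda$ has eigenvalues $\theta_i(1-\theta_i)$.

(a) The variable $Z_{\lambda,v}=\langle\sqrt\lambda\,\mathcal H(U)P_\lambda,\mathcal H(g_s^v)\rangle$ is a linear functional of $g_s$ with squared norm at most $2m\,w_1(\lambda)$. Apply (B.1).

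(b) With $M=\sqrt\lambda\,H(U)P_\lambda$, we have $E_{\lambda,j}=F(g_s)$ for $F(g)=\sum_v\|M^\top g^v\|^2$, a sum of $2m$ terms. This function is convex, and $\|\nabla F(g)\|^2\le8m\sum_v\|MM^\top g^v\|^2$. Both parts of (B.2) give
$$\operatorname{var}F(g_s)\lesssim\epsilon^2\|M^\top M\|_F^2\le\epsilon^2\sum_i\theta_i^2(1-\theta_i)^2\le\epsilon^2w_2(\lambda).$$

(c) Halving $\lambda$ replaces $\theta$ by $\theta'=\theta/(2-\theta)$, and $\theta^q-\theta'^q\ge\theta^q(1-\theta)/2$. So $w_q(\lambda)\le2(\widehat D_q(\lambda)-\widehat D_q(\lambda/2))$. Each term of the sum is then at most
$$\frac2{\ell+\widehat D_q(\lambda/2)}-\frac2{\ell+\widehat D_q(\lambda)},$$
and these bounds telescope. ∎
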